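# Uniqueness of the Optimal Stationary Poisson Matching and Essential Uniqueness of Empirical Transport Maps in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

A transport map between two domains is learned from samples, and its objective is minimized only approximately. We ask whether an approximate minimizer must pair almost all observations as the exact minimizer does. We first study two independent Poisson processes of equal intensity in $\mathbb R^d$ with cost $|x-y|^p$, $p>0$. Whenever a finite mean cost is attainable, that is, when $d\ge3$ or $p<d/2$, exactly one stationary coupling minimizes the mean cost. It is a perfect matching and a deterministic function of the points. For the same $(d,p)$, we then consider two independent samples of size $n$ from one continuous positive density on a cube. Any plan with expected excess cost $o(n^{-p/d})$ agrees with the optimal assignment on all but a vanishing fraction of the observations. For $p=2$ and $d\ge3$, the two distributions may differ, provided their Brenier potential is $C^2$ and uniformly convex. The results are qualitative and give no rate.

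## 1. Introduction

Many conditional generators move data between observed domains by optimal transport. The Wasserstein geodesic generator of Kim et al. (2023), for example, encodes an observation, transports it to a second domain, and decodes points between the two codes. Its theory assumes absolutely continuous representations, so that the optimal transport map is unique, and identifies this map with the minimizer of a training objective.

The distributions seen in training are empirical, so absolute continuity fails. For a fixed sample size the optimal assignment is still almost surely unique, but this says little about large samples. Assignments with nearly the same cost might pair the observations in very different ways. The learned correspondence would then depend on the solver and on small errors in the encoder.

The absence of such competing solutions is the *asymptotic essential uniqueness* of Aldous (2001), who proved it for independent exponential costs. For geometric costs, it leads to the question of whether two Poisson processes have a unique stationary coupling of least mean cost. Uniqueness is known when one process is replaced by an absolutely continuous measure (Huesmann and Sturm, 2013; Huesmann, 2016). To our knowledge, it was open for two Poisson processes in every dimension $d\ge2$.

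This paper makes three contributions.

- We prove that the optimal stationary coupling of two independent Poisson processes is unique for every $d\ge1$ and $p>0$ for which its mean cost is finite. It is a matching that needs no auxiliary randomness.
- We deduce asymptotic essential uniqueness for two samples from a common continuous positive density on a cube, for the same $(d,p)$. For the quadratic cost and $d\ge3$, we also allow two distributions related by a $C^2$ uniformly convex potential.
- In both settings, we show that encoder errors below the spacing of the sample, and sufficiently weak entropic regularization, change a vanishing fraction of the pairs. For uniform samples we identify the local limit of the optimal assignment.

Section 2 discusses earlier work. Section 3 states the main results, Section 4 presents the method, and Section 5 concludes. Appendix A contains the proofs.

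## 2. Related Works

### 2.1 Stationary Transport

Holroyd et al. (2009) determined which moments the edge lengths of a stationary Poisson matching can have. Huesmann and Sturm (2013) proved uniqueness of the optimal coupling between Lebesgue measure and a Poisson process. Huesmann (2016) extended this to random measures of which one is absolutely continuous. There, absolute continuity forces every optimizer to be a map, and uniqueness follows by averaging two optimizers. The first of these steps is unavailable when both measures are atomic.

Holroyd, Janson and Wästlund (2022) constructed stationary matchings that cannot be improved by finitely many changes. They classified these matchings on the line, which covers the case $d=1$ of Theorem 1. In higher dimensions, their construction for the costs considered here uses subsequential limits and allows auxiliary randomness.

### 2.2 Uniqueness in Random Optimization

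Aldous (2001) and Wästlund (2012) treated mean-field matching, whose local limit is a tree. Krishnan and Ray (2024) proved uniqueness of the limiting ground state of the disordered monomer–dimer model on $\mathbb Z^d$. That model has independent weights, and a vertex may stay unmatched at a finite price. In our problem the weights are dependent and every point must be matched.

### 2.3 Euclidean Random Matching

The optimal cost has been studied extensively (Ajtai et al., 1984; Barthe and Bordenave, 2013; Goldman and Trevisan, 2021). Huesmann and Wachtel (2026) study its limit under different boundary conditions by comparison with the whole-space problem. The cost estimate in our Appendix A.2.7 is of the same kind, and we claim no novelty for it.

Large-scale regularity theory controls the optimal displacement (Goldman et al., 2021, 2026). The first of these papers also raises the problem of the thermodynamic limit and of the dependence on distant points. Our results concern the identity of each point's partner, which displacement estimates do not determine.

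## 3. Theoretical Results on Uniqueness of Optimal Transport

### 3.1 Basic Notations

Fix $d\ge1$ and $p>0$. Put
$$c(x,y)=|x-y|^p,\qquad a=\min(p,1),\qquad s=\max(p,1),$$
and let $s'$ be the exponent conjugate to $s$. The ball of radius $R$ about the origin is $B_R$. Constants $C$ may change from line to line.

Let $\omega=(X,Y)$ be a pair of independent Poisson processes of unit intensity in $\mathbb R^d$. We write $X+z$ and $X-x$ for adding and removing a point. A *factor* is a measurable, translation-equivariant function of $\omega$.

**Definition 1.** A *stationary sub-co upling* is a family of random weights $\pi(x,y)\ge0$, $x\in X$, $y\in Y$, that is jointly stationary with $\omega$ and has row and column sums at most one. It is a *coupling* if all these sums equal one. A coupling with weights in $\{0,1\}$ is a *matching*.

For a jointly stationary function $f$ of pairs, write
$$\langle\pi,f\rangle=\mathbb E\sum_{x\in X\cap[0,1)^d}\ \sum_{y\in Y}\pi(x,y)f(x,y).$$
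We call $\langle\pi,1\rangle$ the mass and $\langle\pi,c\rangle$ the cost. Let $\mathsf C^*$ be the infimum of the cost over stationary couplings. The conditional expectation of $\pi$ given $\omega$ is a factor with the same mass and cost.

We use the following condition throughout.

**(F)** $a<d/2$. Equivalently, $d\ge3$ or $p<d/2$.

Condition (F) holds exactly when $\mathsf C^*<\infty$ (Holroyd et al., 2009). The proofs use only that (F) implies finiteness.

We also use two standard tools (Last and Penrose, 2017). The *mass transport principle* says that $\langle\pi,f\rangle$ is unchanged if $y$, rather than $x$, is restricted to the unit cube. The *Mecke formula* is $\mathbb E\sum_{x\in X}f(x,X-x)=\int\mathbb Ef(z,X)\,dz$.

### 3.2 The Optimal Coupling of Two Poisson Processes

**Theorem 1.** *Suppose (F) holds. There is a factor matching $T^*$ with cost $\mathsf C^*$. Every stationary coupling with cost $\mathsf C^*$ equals $T^*$ almost surely.*

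Thus neither splitting mass nor adding randomness produces a second optimizer. By uniqueness, $T^*$ also commutes with rotations, reflections, and the exchange of $X$ and $Y$.

### 3.3 Essential Uniqueness of Empirical Transport Maps

Let $\rho$ be a continuous, strictly positive probability density on $[0,1]^d$. Let $(Z_i)_{i\le n}$ and $(Z'_j)_{j\le n}$ be independent i.i.d. samples with $Z_i\sim\rho$. We consider two settings.

**(H)** (Homogeneous representations) Condition (F) holds and $Z'_j\sim\rho$.

**(Q)** (Smooth quadratic transport) We have $d\ge3$, $p=2$, and $Z'_j\sim(\nabla\psi)_\#\rho$, where $\psi\in C^2([0,1]^d)$ has positive definite Hessian everywhere.

Equality of the two laws in (H) is condition (A4) of Kim et al. (2023). For a doubly stochastic matrix $\pi$, define
$$\mathcal C_n(\pi)=\frac1n\sum_{i,j}\pi_{ij}|Z_i-Z'_j|^p .$$
Let $T_n$ be the almost surely unique optimal permutation.

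**Theorem 2.** *Suppose (H) or (Q) holds. Let $\pi_n$ be random doubly stochastic matrices, depending arbitrarily on the samples. Then*
$$\mathbb E\big[\mathcal C_n(\pi_n)-\mathcal C_n(T_n)\big]=o(n^{-p/d})
\quad\Longrightarrow\quad
\mathbb E\,\frac1n\sum_{i=1}^n(\pi_n)_{i,T_n(i)}\to1 .$$
*If (H) holds with $\rho\equiv1$, the samples dilated by $n^{1/d}$ can be coupled with $\omega$ so that $T_n$ and $T^*$ have $n-o(n)$ pairs in common in expectation.*

The plans $\pi_n$ may be chosen adversarially, so the theorem covers all near-minimizers at once.

A measurable function of $\omega$ can be approximated by functions of a bounded window. The last statement therefore says that, for uniform samples, a typical point's partner can be predicted with any prescribed accuracy from a neighborhood of radius $O(n^{-1/d})$.

**Corollary 1.** *Suppose (H) or (Q) holds. Then $\mathbb E\,n^{-1}\sum_i(\pi_n)_{i,T_n(i)}\to1$ in each of the following cases.*

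1. *The plan $\pi_n$ is optimal for perturbed points $Z_i+h_i$ and $Z'_j+h'_j$, where the perturbations are arbitrary subject to $\mathbb E\,n^{-1}\sum_i(|h_i|^p+|h'_i|^p)=o(n^{-p/d})$.*
2. *The plan $\pi_n$ minimizes $\mathcal C_n(\pi)+\lambda_nn^{-1}\sum_{i,j}\pi_{ij}\log\pi_{ij}$, where $0<\lambda_n=o(n^{-p/d})$.*

## 4. Proposed Method

### 4.1 Motivation

Two different optimizers could disagree only along doubly infinite paths whose vertices alternate between $X$ and $Y$. Genericity of the points excludes finite cycles, but not such paths.

We exclude the paths in two steps. If there were exactly one, deleting a single point would change the dual prices of a positive fraction of distant points. If there were several, small random displacements would change the alternating costs along them in a way that no dual potential could follow.

### 4.2 Prices and Alternating Paths

Fix a penalty $\theta>0$. For a finite set $A$, let $F_\theta(A,Y)$ be the least cost of a partial matching between $A$ and $Y$. Each unmatched point of $A$ costs $\theta$, and unmatched points of $Y$ are free. The *price* of $y$ is
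$$\beta_\theta(y;A,Y)=F_\theta(A,Y-y)-F_\theta(A,Y)\in[0,\theta].$$
It increases with $A$ (Appendix A.1), so for infinite $A$ we define it as the supremum over finite subsets. Set
$$\beta_\theta(y)=\beta_\theta(y;X,Y),\qquad \beta^x_\theta(y)=\beta_\theta(y;X-x,Y),$$
$$\mu_\theta(x)=\min\Big\{\theta,\ \min_y\,[c(x,y)+\beta_\theta(y)]\Big\},\qquad r_\theta(x,y)=c(x,y)+\beta_\theta(y)-\mu_\theta(x).$$
These are factors, with $r_\theta\ge0$ and $\beta^x_\theta\le\beta_\theta$.

**Lemma 1.** *As $R\to\infty$, the optimal partial matchings of $(X\cap B_R,Y)$ converge locally to a factor partial matching $T_\theta$ with the following properties.*

1. *If $T_\theta$ pairs $x'$ with $y'$, then $r_\theta(x',y')=0$. Moreover, $y'$ minimizes $c(x',\cdot)+\beta^x_\theta$ for every $x\in X$.*
2. *Put $\mathsf C_\theta=\langle T_\theta,c\rangle+\theta(1-\langle T_\theta,1\rangle)$. Every stationary coupling $\pi$ satisfies $\langle\pi,r_\theta\rangle=\langle\pi,c\rangle-\mathsf C_\theta$.*

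**Lemma 2.** *Let $\pi_k$ be factor sub-couplings with bounded costs and masses tending to one. Along a subsequence, $\langle\pi_k,f\rangle\to\langle\pi,f\rangle$ for all bounded factors $f$, where $\pi$ is a factor coupling with $\langle\pi,c\rangle\le\liminf\langle\pi_k,c\rangle$.*

*In particular, as $\theta\to\infty$, we have $\mathsf C_\theta\to\mathsf C^*$, and every limit point of $T_\theta$ is an optimal coupling.*

**Lemma 3.** *There is a finite factor $r\ge0$ of the form*
$$r(x,y)=c(x,y)-\phi(x)+\phi(y),$$
*where the differences of $\phi:X\cup Y\to\mathbb R$ are factors, such that every stationary coupling satisfies*
$$\langle\pi,r\rangle\le\langle\pi,c\rangle-\mathsf C^*. \tag{1}$$

**Lemma 4.** *There is an optimal factor coupling $\pi^\circ$ whose support contains that of every optimal factor coupling. The edges with $0<\pi^\circ<1$ form vertex-disjoint doubly infinite paths.*

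We call these the *fractional paths*. By ergodicity, their number is almost surely constant. To prove Theorem 1, it suffices to show that this number is zero.

### 4.3 Excluding Fractional Paths

**Lemma 5.** *There is a constant $C$, independent of $\theta$, such that for $R\ge1$,*
$$\gamma_\theta(R):=\frac1{|B_R|^2}\,\mathbb E\sum_{x\in X\cap B_R}\ \sum_{y\in Y\cap B_R}\big[\beta_\theta(y)-\beta^x_\theta(y)\big]\le CR^{a-d/2}. \tag{2}$$

In words, one point has little average influence on distant prices, however large the penalty is. The exponent in (2) is negative exactly under (F).

**Proposition 1.** *The number of fractional paths is not one.*

**Proposition 2.** *The number of fractional paths is at most one.*

### 4.4 Relationship with Other Methods

Several ingredients are borrowed.

- Penalizing unmatched points follows Wästlund (2012), and deleting a point to obtain independent prices is the cavity method, as in Aldous (2001).
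- Alternating paths are central to Holroyd et al. (2022) and Krishnan and Ray (2024).
- Lemma 5 compares a surface-type bound with a square-root fluctuation, in the spirit of Aizenman and Wehr (1990).

The new steps are the uniform influence bound (2), its use against a single path, and the dimension count in Proposition 2.

## 5. Conclusion

Two independent Poisson processes of equal intensity have a unique optimal stationary coupling whenever the mean power cost is finite. Under (H) or (Q), a plan with expected excess cost $o(n^{-p/d})$ therefore recovers almost the entire empirical correspondence.

The argument does not cover the plane with $p\ge1$, where the stationary cost is infinite. It also gives no rate. A quantitative relation between excess cost and the fraction of changed pairs, of the type studied numerically by Aldous and Percus (2003), remains to be proved.

## Appendix A. Theoretical Results with Proofs

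### A.1 Further Discussion of Finite Assignments

The first three facts hold for any nonnegative cost. Fix $\theta$ and omit it from the notation. For prices $\beta\ge0$, put
$$\mu_\beta(z)=\min\Big\{\theta,\ \min_y[c(z,y)+\beta(y)]\Big\}.$$
Linear programming duality gives
$$F(A,Y)=\max_{\beta\ge0}\Big[\sum_{x\in A}\mu_\beta(x)-\sum_y\beta(y)\Big]. \tag{3}$$
Take any maximizer $\beta$ and any optimal partial matching. Complementary slackness says that each $x$ receives an option attaining $\mu_\beta(x)$, and that each unmatched $y$ has price zero.

**(P1)** (Shapley, 1962) The price $\beta(y;A,Y)$ is nondecreasing in $A$.

**(P2)** (Demange, 1982; Leonard, 1983) The prices $\beta(\cdot;A,Y)$ maximize (3).

**(P3)** For every $x\in A$, the prices $\beta=\beta(\cdot;A-x,Y)$ also maximize (3) for $(A,Y)$.

To see (P3), optimize over the option given to $x$. This yields $F(A,Y)=F(A-x,Y)+\mu_\beta(x)$. Now apply (P2) to $A-x$.

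**(P4)** Under (F), if $y\ne y'$, then every level set of $z\mapsto c(z,y)-c(z,y')$ is Lebesgue null, and its gradient is nonzero almost everywhere.

Indeed, this function is real analytic and nonconstant on each component of $\mathbb R^d\setminus\{y,y'\}$. By the Mecke formula, almost surely no finite cycle has alternating cost zero.

### A.2 Proofs of Theoretical Results

#### A.2.1 Proofs of Lemmas 1 and 2

*Lemma 1.* By (P3), the option given to $x$ in the finite problem is cheapest for the prices $\beta_\theta(\cdot;(X\cap B_R)-x,Y)$. These prices increase to $\beta^x_\theta$. Only the finitely many $y$ with $c(x,y)\le\theta$ are relevant.

By (P4) and the Mecke formula, the limiting costs of these options and the penalty $\theta$ are almost surely distinct. The option given to $x$ is therefore eventually constant, and the limit is a factor.

Complementary slackness for (P2) and (P3) passes to the limit, which proves part 1. It also shows that unmatched points satisfy $\mu_\theta(x)=\theta$ and $\beta_\theta(y)=0$. Mass transport along $T_\theta$ then gives
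$$\mathsf C_\theta=\mathbb E\sum_{x\in[0,1)^d}\mu_\theta(x)-\mathbb E\sum_{y\in[0,1)^d}\beta_\theta(y).$$
Mass transport along $\pi$ gives part 2.

*Lemma 2.* The pairing $\langle1,\cdot\rangle$ is integration against a $\sigma$-finite measure on configurations with a distinguished pair, taken modulo translation. This measure is finite on $\{|x-y|\le R\}$. Factor sub-couplings are functions bounded by one on this space.

Take a weak-$*$ limit $\pi$ in $L^\infty$, along a subsequence realizing the lower limit of the costs. Restricting to $|x-y|\le R$ and letting $R\to\infty$ preserves the marginal inequalities and gives the cost inequality. Edges longer than $R$ carry mass at most $CR^{-p}$. Hence convergence holds against all bounded factors, and $\pi$ has mass one. By mass transport, $\pi$ is a coupling.

Since $r_\theta\ge0$, Lemma 1 gives $\mathsf C_\theta\le\mathsf C^*$. Thus $T_\theta$ has cost at most $\mathsf C^*$ and mass at least $1-\mathsf C^*/\theta$. The remaining statements follow from the first. ∎

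#### A.2.2 Proofs of Lemmas 3 and 4

*Lemma 3.* Let $\pi$ be an optimal factor coupling. Choose $\theta_k\to\infty$ with $\sum_k(\mathsf C^*-\mathsf C_{\theta_k})<\infty$. By Lemma 1, $r_{\theta_k}\to0$ almost surely on the support of $\pi$.

Given $x$ and $y$, choose $x'$ and $y'$ with $\pi(x,y')>0$ and $\pi(x',y)>0$. Then
$$r_\theta(x,y)+r_\theta(x',y')=c(x,y)+c(x',y')-c(x,y')-c(x',y)+r_\theta(x,y')+r_\theta(x',y).$$
It follows that $S=\sup_kr_{\theta_k}$ is finite.

Apply Mazur's lemma to $r_{\theta_k}/(1+S)$ in $L^2$ of a finite measure equivalent to $\langle1,\cdot\rangle$. Suitable convex combinations of the tails of $(r_{\theta_k})$ then converge almost everywhere to a factor $r\ge0$.

The function $c-r$ has alternating sum zero on every four-cycle, so it has the form $\phi(x)-\phi(y)$. Fatou's lemma and Lemma 1 give (1).

*Lemma 4.* Choose optimal factor couplings whose supports have an essentially maximal union. Let $\pi^\circ$ be their convex combination with coefficients $2^{-k}$.

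Suppose its support contains a finite cycle with positive probability. For some $K$, there is then a positive intensity of cycles with diameter at most $K$, weights at least $1/K$, and at most $K$ Poisson points within distance $K$ of the cycle. Each edge belongs to a bounded number of these cycles. Shift a sufficiently small fixed weight around all of them, each in its cheaper direction. By (P4), this gives a coupling of smaller cost, a contradiction.

The fractional edges therefore form a forest. In any cube, this forest has at most as many edges as vertices. Letting the cube grow shows that its edge intensity is at most its vertex intensity, so its mean degree is at most two. A vertex with one fractional edge has at least two. Hence every degree is exactly two. ∎

#### A.2.3 Proof of Lemma 5

Consider the stationary field $b(z)=\beta_\theta(z;X,Y+z)\in[0,\theta]$. Let $\ell(z)$ be the length of the edge at $z$ in $T_\theta(X,Y+z)$, with $\ell(z)=0$ if $z$ is unmatched. The Mecke formula gives $\mathbb E\ell(z)^p\le\mathsf C^*$.

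Replace $z$ by $z'$ in an optimal finite matching and pass to the limit. If $z$ is matched to $x$, this gives
$$b(z)-b(z')\le c(x,z')-c(x,z).$$
If $z$ is unmatched, then $b(z)-b(z')\le0$.

For $p\le1$, the difference is therefore at most $|z-z'|^p$. For $p>1$ and $|z-z'|\le1$, it is at most $p|z-z'|(1+\ell(z))^{p-1}$, and we may sum over steps of length at most one. Exchanging $z$ and $z'$, we obtain in both cases
$$\|b(z)-b(z')\|_{L^{s'}}\le C|z-z'|^a, \tag{4}$$
with $C$ independent of $\theta$.

Let $\bar b_R$ be the average of $b$ over $B_R$, and let $\hat X_R=\#(X\cap B_R)/|B_R|-1$. Put $\Gamma(z-z')=\mathbb E[b(z;X+z')-b(z;X)]$. By the Mecke formula,
$$\mathbb E[\bar b_R\hat X_{R'}]=\frac1{|B_R||B_{R'}|}\int_{B_R}\int_{B_{R'}}\Gamma(z-z')\,dz'\,dz .$$
For $R'=R$, this is $\gamma_\theta(R)$. The substitution $(z,z')\mapsto(-z',-z)$ shows that it is symmetric in $R$ and $R'$.

Poisson moment bounds give $\|\hat X_R\|_{L^s}\le CR^{-d/2}$. By (4) and Hölder's inequality,
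$$\gamma_\theta(R)-\gamma_\theta(2R)=\mathbb E\big[(\bar b_R-\bar b_{2R})(\hat X_R+\hat X_{2R})\big]\le CR^{a-d/2}.$$
For fixed $\theta$, we also have $\gamma_\theta(R)\le C\theta R^{-d/2}\to0$. Summing over $R,2R,4R,\dots$ and using (F) proves (2). ∎

#### A.2.4 Proof of Proposition 1

Suppose there is exactly one fractional path. Choose $K$ so that its $X$-vertices whose two path edges have length at most $K$ have intensity $2\nu>0$.

Call such a vertex $x$ *good* if the numbers
$$c(x,y)+\beta^x_\theta(y),\qquad y\in Y,\quad|x-y|\le K,$$
are separated by at least $\eta$. The prices $\beta^x_\theta$ do not involve the location of $x$. By the Mecke formula, the intensity of points that fail this separation is at most
$$\mathbb E\sum_{\substack{y\ne y'\\ y,y'\in Y\cap B_{K+\sqrt d}}}\ \sup_{t\in\mathbb R}\,\big|\{z\in[0,1)^d:\ |c(z,y)-c(z,y')-t|<\eta\}\big|.$$
By (P4) and dominated convergence, this tends to zero with $\eta$. Fix $\eta>0$ so that good vertices have intensity at least $\nu$ for every $\theta$.

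Fix $R\ge\max(1,2K)$. Choose a finite piece of the path that contains all its vertices in $B_R$. By Lemma 2 and the maximality of the support of $\pi^\circ$,
$$\langle T_\theta,\mathbf 1_{\pi^\circ>0}\rangle\to1,\qquad \langle\pi^\circ,r_\theta\rangle\to0 .$$
So with probability tending to one as $\theta\to\infty$, the following event occurs: $T_\theta$ matches every vertex of this piece along a path edge, and $r_\theta$ sums to at most $\eta/2$ over the path edges that meet the piece.

On this event, take any two good vertices in $B_{R/2}$. The matching alternates along the path, so we can label the two vertices $x_0$ and $x_k$ in such a way that the path reads
$$y_0,x_0,y_1,x_1,\dots,y_k,x_k,y_{k+1},\qquad T_\theta(x_i)=y_i .$$
Put $\Delta=\beta_\theta-\beta^{x_k}_\theta\ge0$. By Lemma 1,
$$r_\theta(x_i,y_{i+1})+\Delta(y_i)-\Delta(y_{i+1})
=\big[c(x_i,y_{i+1})+\beta^{x_k}_\theta(y_{i+1})\big]-\big[c(x_i,y_i)+\beta^{x_k}_\theta(y_i)\big]\ge0 .$$
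For $i=k$, the right side is at least $\eta$, because $x_k$ is good. Summing over $i$ gives $\Delta(y_0)\ge\eta/2$.

Let $N$ be the number of good vertices in $B_{R/2}$. Different pairs of good vertices give different pairs $(x_k,y_0)$ in $B_R$. On the event above, the double sum in (2) is therefore at least $\frac\eta2\binom N2$. Since $N\le\#(X\cap B_R)$, the complementary event is negligible in expectation. Jensen's inequality gives, for large $R$,
$$\liminf_{\theta\to\infty}\gamma_\theta(R)\ge\frac\eta4\,\frac{\nu|B_{R/2}|\,(\nu|B_{R/2}|-1)}{|B_R|^2}.$$
The right side has a positive limit as $R\to\infty$. This contradicts Lemma 5. ∎

#### A.2.5 Proof of Proposition 2

Suppose there are at least two fractional paths.

*Step 1: Linking the paths.* If $x$ has path neighbors $y$ and $y'$, then
$$h(x)=\nabla_xc(x,y)-\nabla_xc(x,y')$$
is defined up to sign and is nonzero by (P4).

For small $\kappa>0$, there is a positive intensity of pairs $\{x,x'\}\subset X$ with the following properties:

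- The two points lie on different paths, and $|x-x'|\le1/\kappa$.
- Both $|h(x)|$ and $|h(x')|$ are at least $\kappa$.
- All weights of $\pi^\circ$ on both paths are at least $\kappa$.

The last requirement can be met because the weights on a path alternate between two values.

Give these pairs independent uniform labels. Keep a pair if its label is smaller than that of every other such pair sharing a point with it. The retained pairs are disjoint and have intensity $\iota>0$. Call their points *eligible*. By mass transport, a path with an eligible point has infinitely many in both directions.

Declare each retained pair a *link* independently with probability $q\le1/20$. Cut the paths at the points of the links. The links and the resulting finite *segments* are the vertices and edges of a four-regular multigraph. Links have intensity $q\iota$, and segments have intensity $2q\iota$.

*Step 2: Perturbing the points.* Independently mark each $x\in X$ with probability $20q$. Move a marked point to $\tilde x=x+\eta\xi_x$, where $0<\eta\le1$ and the $\xi_x$ are independent standard Gaussian vectors. Leave all other points fixed. The new configuration $\tilde\omega$ has the law of $\omega$. Let $\tilde r$ and $\tilde\phi$ be the objects of Lemma 3 evaluated on $\tilde\omega$.

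Define the Taylor remainder
$$e(x,y)=c(x+\eta\xi_x,y)-c(x,y)-\eta\nabla_xc(x,y)\cdot\xi_x .$$
The average of $|e|/\eta$ over $\xi_x$ tends to zero with $\eta$ and is bounded by $C(1+|x-y|^{p-1})$. This bound is integrable against $\pi^\circ$. For $p\ge1$, this follows from the finite cost. For $p<1$, it follows from $\pi^\circ\le1$ and the local integrability of $|z|^{p-1}$. Hence
$$\delta(\eta):=\eta^{-1}\langle\pi^\circ,|e|\rangle\to0\qquad(\eta\to0).$$

Keeping the old weights gives a stationary coupling of $\tilde\omega$. The linear Taylor term has mean zero, so (1) yields
$$\langle\pi^\circ,\tilde r\rangle\le20q\eta\,\delta(\eta),\qquad \langle\pi^\circ,|e|\mathbf 1_{\text{marked}}\rangle=20q\eta\,\delta(\eta). \tag{5}$$
Also by (1), $r=0$ on the support of $\pi^\circ$.

*Step 3: The noise is nearly a gradient.* Put $\Theta(x)=\tilde\phi(\tilde x)-\phi(x)$. Consider a segment $x_0,y_1,x_1,\dots,y_k,x_k$. In the original configuration,
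$$\sum_{i=1}^k[c(x_{i-1},y_i)-c(x_i,y_i)]=\phi(x_0)-\phi(x_k)+\sum_{i=1}^k[r(x_{i-1},y_i)-r(x_i,y_i)].$$
Subtract this identity from the same identity for $\tilde\omega$. If $x_0$ and $x_k$ are unmarked, we obtain
$$|\Theta(x_0)-\Theta(x_k)-\eta G|\le\sum_{\text{edges of the segment}}\big(\tilde r+|e|\mathbf 1_{\text{marked}}\big), \tag{6}$$
where
$$G=\sum_{\substack{0<i<k\\ x_i\text{ marked}}}\big[\nabla_xc(x_i,y_{i+1})-\nabla_xc(x_i,y_i)\big]\cdot\xi_{x_i}.$$
By (5), the right side of (6) has mean at most $20\eta\delta(\eta)/(\kappa\iota)$ for a typical segment. This bound does not depend on $q$.

Next, for a typical link $\{x,x'\}$ and fixed $\eta$,
$$\Theta(x)-\Theta(x')\to0\quad\text{in probability as }q\to0. \tag{7}$$
To prove this, use the two-point Palm measure restricted to $|x-x'|\le1/\kappa$. It is finite, and it dominates the law of a typical link with a constant independent of $q$.

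Under this measure, the factor $\phi(x)-\phi(x')$ can be approximated in measure by functions of a bounded window. Given that $x$ and $x'$ are unmarked, the perturbed configuration has the same Palm law, so the same approximation applies to it. A fixed window is unchanged with probability $1-O(q)$. This proves (7).

For each link $v$, let $\vartheta(v)$ be the value of $\Theta/\eta$ at its lexicographically first point. Fix $\tau>0$. Call a segment from $v$ to $v'$ *accurate* if
$$|G-(\vartheta(v)-\vartheta(v'))|\le\tau .$$
By (6) and (7), we can choose first $\eta$ and then $q$ so small that a typical segment is accurate with probability at least $0.9$.

*Step 4: Counting dimensions.* Call a segment *active* if its interior contains a marked eligible point. The two points of a retained pair lie on different paths, so along any one path the eligible points are cut independently. Starting from a cut, the probability of meeting the next cut before any uncut marked eligible point is
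$$\frac q{q+20q(1-q)}\le0.05 .$$
A typical segment is therefore active and accurate with probability at least $0.85$.

Let $M$ be the number of segments with both endpoints in a large cube. By the ergodic theorem, $M\to\infty$ as the cube grows. With probability tending to one, at least $0.8M$ of these segments are active and accurate, and at most $0.6M$ links meet the cube.

Condition on everything except the vectors $\xi_x$. This fixes the multigraph and the active segments. Their variables $G$ are independent centered Gaussians with variances at least $\kappa^2$.

Suppose at most $0.6M$ links meet the cube, and fix a set of at least $0.8M$ active segments. The vectors $(\vartheta(v)-\vartheta(v'))$ indexed by this set, with $\vartheta$ arbitrary, form a subspace of codimension $j\ge M/5$. If all the chosen segments are accurate, their Gaussian vector lies within distance $\tau\sqrt M\le\tau\sqrt{5j}$ of this subspace.

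The projection of that vector onto the orthogonal complement has density at most $(2\pi\kappa^2)^{-j/2}$. The probability of this event is thus at most $(C\tau/\kappa)^j$, with $C$ universal. Choose $\tau$ at the outset so that $C\tau/\kappa\le4^{-5}$. The probability is then at most $4^{-M}$.

A union bound over the at most $2^M$ sets gives $2^{-M}\to0$. This contradicts the conclusion of the ergodic theorem. ∎

#### A.2.6 Proof of Theorem 1

By Propositions 1 and 2, there are no fractional paths. Thus $T^*:=\pi^\circ$ is a matching. By Lemma 4, every optimal factor coupling is supported on $T^*$ and therefore equals it.

If $\pi$ is any optimal stationary coupling, it follows that $\mathbb E[\pi\mid\omega]=T^*$. Since $0\le\pi\le1$ and $T^*$ takes only the values zero and one, $\pi=T^*$ almost surely. ∎

Combining Theorem 1 with Lemma 2 gives the following statement.

**(S)** For every $\delta>0$, there is $\varepsilon>0$ such that a factor sub-coupling with mass at least $1-\varepsilon$ and cost at most $\mathsf C^*+\varepsilon$ satisfies $\langle\pi,T^*\rangle\ge1-\delta$.

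#### A.2.7 Proof of Theorem 2

*Step 1: A common form for both settings.* Under (H), put $\mathsf c(z,z')=|z-z'|^p$ and $A(z)=\mathrm{Id}$. Under (Q), pull the second sample back by $\nabla\psi$, and put
$$\mathsf c(z,z')=2[\psi(z)-\psi(z')-\nabla\psi(z')\cdot(z-z')],\qquad A=(\nabla^2\psi)^{1/2}.$$
This cost differs from $|z-\nabla\psi(z')|^2$ by a function of $z$ plus a function of $z'$. Excess costs are therefore unchanged.

Both samples now have density $\rho$. Dilate them by $L=n^{1/d}$ to obtain $X_n,Y_n\subset Q=[0,L]^d$, and set $c_n(x,y)=L^p\mathsf c(x/L,y/L)$. This cost satisfies (P4). Uniformly in $n$,
$$C^{-1}c\le c_n\le Cc,\qquad |c_n(z',y)-c_n(z,y)|\le C|z'-z|^a\,(|z-y|+|z'-z|)^{s-1}. \tag{8}$$
Let $F_n$ be the optimal total $c_n$-cost, and put $f_n=\mathbb EF_n/n$.

*Step 2: A reference matching.* Fix $m\ge2$ and divide $Q$ into $m^d$ equal cubes $Q_k$. Let $A_k$ be the value of $A(\cdot/L)$ at the center of $Q_k$. Put
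$$\rho_k=(1-1/m)\min_{Q_k}\rho(\cdot/L),\qquad g_k=(\det A_k/\rho_k)^{p/d},\qquad v_k=\rho_k|Q_k|/n .$$
As $m\to\infty$, we have $\sum v_k\to1$ and
$$\sum_k g_kv_k\to I:=\int\rho^{1-p/d}(\det A)^{p/d}.$$

Take an initial part of each sample, with independent Poisson sizes of mean $(1-1/m)n$. Thin these parts to intensity $\rho_k$ on $Q_k$, and extend them independently to Poisson pairs $(X^k,Y^k)$ on $\mathbb R^d$. Outside an event of exponentially small probability, $X^k\cap Q_k\subset X_n$ and $Y^k\cap Q_k\subset Y_n$ for all $k$. Since $F_n\le CnL^p$, that event is negligible below.

The linear map $J_k=(\rho_k/\det A_k)^{1/d}A_k$ sends $(X^k,Y^k)$ to a pair of unit intensity. For $x,y\in Q_k$,
$$c_n(x,y)=(1+o_m(1))\,g_k|J_k(x-y)|^p, \tag{9}$$
where $o_m(1)\to0$ uniformly as $m\to\infty$.

Let $T^k$ be the pullback of $T^*$ under $J_k$. Let $\mathcal M$ be the partial matching formed by the edges of the matchings $T^k$ that have both ends in $Q_k$. By (9), its expected cost is at most $n(\mathsf C^*I+o_m(1))$.

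Our next goal is
$$\limsup_n f_n\le\mathsf C^*I. \tag{10}$$

*Step 3: A bound for unmatched mass.* Apply (P3) to $(X_n,Y_n)$, deleting the first sample point $x_1$. Use a deterministic penalty so large that every point is matched. We obtain prices $\beta$ independent of $x_1$. With $\mu(z)=\min_y[c_n(z,y)+\beta(y)]$, they satisfy
$$F_n=\sum_{x\in X_n}\mu(x)-\sum_{y\in Y_n}\beta(y).$$

Let $\ell(z)$ be the distance from $z$ to the minimizer defining $\mu(z)$. Then $\ell(x_1)$ is the length of the optimal edge at $x_1$. In this proof, $\|\cdot\|_t$ denotes the $L^t$ norm over the randomness and a uniform point of $Q$. Independence, (8), and the lower bound on $\rho$ give $\|\ell^p\|_1\le Cf_n$.

For dyadic sides $R=2^{-j}L\ge1$, a subscript $R$ denotes the cell average of a function or the cell density of a measure. Let $R_0\in[1,2)$ be the smallest such side. By (8), and by the Poincaré inequality when $p>1$,
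$$\|\mu_R-\mu_{2R}\|_{s'}\le C(1+f_n)R^a .$$
By (8), we also have
$$\mu(x)\le\mu_{R_0}(x)+C(1+\ell^{s-1})_{R_0}(x),\qquad \beta(y)\ge\mu_{R_0}(y)-C .$$

Consider nonnegative random weights for which $\Lambda=\sum\lambda_x\delta_x-\sum\lambda_y\delta_y$ has total mass zero. Telescoping $\mu_{R_0}$ over the dyadic scales and applying Hölder's inequality gives
$$\frac1n\,\mathbb E\Big[\sum\lambda_x\mu(x)-\sum\lambda_y\beta(y)\Big]\le C(1+f_n)\,\mathcal N(\Lambda), \tag{11}$$
where
$$\mathcal N(\Lambda)=\big\||\Lambda|_{R_0}\big\|_s+\sum_RR^a\|\Lambda_R\|_s .$$

*Step 4: Proof of (10).* Choose smooth cutoffs $0\le\chi_k\le1$, compactly supported in the interior of $Q_k$ and equal to one outside a fraction $1/m$ of its volume. Take them to be fixed functions of $z/L$.

Give an edge $(x,y)$ of $T^k$ the weight $\min(\chi_k(x),\chi_k(y))$. At each sample point, let $\lambda$ be one minus the weight assigned to it. Using $\mu(x)-\beta(y)\le c_n(x,y)$ on the weighted edges and (11) on the remainder, we get
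$$f_n\le\mathsf C^*I+o_m(1)+o_n(1)+C(1+f_n)\big[\mathcal N(\Lambda^0)+\mathcal N(\Lambda^1)\big]. \tag{12}$$
Here $o_n(1)\to0$ as $n\to\infty$ for fixed $m$. Regarding point sets as counting measures,
$$\Lambda^0=X_n-Y_n-\sum_k\chi_k\,(X^k-Y^k),$$
$$\Lambda^1=\sum_k\sum_{(x,y)\in T^k}\big[(\chi_k(x)-\chi_k(y))^+\delta_x-(\chi_k(y)-\chi_k(x))^+\delta_y\big].$$

The measure $\Lambda^0$ has mean zero. Binomial and Poisson moment bounds give $\|\Lambda^0_R\|_s\le CR^{-d/2}$, uniformly in $m$. The density $|\Lambda^0|_{R_0}$ is bounded in $L^{2s}$, and its $L^1$ norm is $o_m(1)+o_n(1)$. For large $n$, its $L^s$ norm is therefore at most some $\varepsilon_m$ with $\varepsilon_m\to0$. By (F),
$$\limsup_n\mathcal N(\Lambda^0)\le\varepsilon_m+C\sum_{j\ge0}2^{ja}\min(\varepsilon_m,2^{-jd/2})=o_m(1).$$

We claim that $\mathcal N(\Lambda^1)\to0$ for fixed $m$. Let $u_z$ be the vector from a Poisson point $z$ to its partner. The weight of $z$ in $\Lambda^1$ is at most $\min(1,C_m|u_z|/L)$, and $|u_z|$ has a finite $p$th Palm moment.

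If $p<1$, dominated convergence gives $\||\Lambda^1|_{R_0}\|_1=o(L^{-p})$. Since $\sum_RR^p\le CL^p$, the claim follows.

Now let $p\ge1$. In a cell containing $N$ Poisson points,
$$\Big(\sum_z|u_z|\Big)^p\le N^{p-1}\sum_z|u_z|^p .$$
Except with probability smaller than any power of $n$, every cell has $N\le CR^d\log n$, and every cell with $R\ge\sqrt L$ has $N\le CR^d$. The exceptional event is negligible because the weights are at most one. Thus
$$\big\||\Lambda^1|_R\big\|_p\le\frac{C_m\log n}L\ \text{ for all }R,\qquad \big\||\Lambda^1|_R\big\|_p\le\frac{C_m}L\ \text{ for }R\ge\sqrt L .$$
The first term of $\mathcal N(\Lambda^1)$ and the scales $R\le2^{-j}L$ together contribute at most $C_m2^{-j}+o_n(1)$.

It remains to show that $L\|\Lambda^1_R\|_p\to0$ when $R/L$ is fixed. By the same estimate, edges longer than $K$ contribute an amount that vanishes as $K\to\infty$. For shorter edges,
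$$L\,(\chi_k(z)-\chi_k(z+u_z))^+=(-L\nabla\chi_k(z)\cdot u_z)^++O_m(K^2/L),$$
and $L\nabla\chi_k$ is a fixed continuous function of $z/L$. By the $L^p$ ergodic theorem, the cell averages of these weights converge, for the $X$-points and for the $Y$-points. The two limits agree, because $T^*$ commutes with the exchange of $X$ and $Y$. This proves the claim.

Letting $n\to\infty$ and then $m\to\infty$ in (12) proves (10).

*Step 5: Identifying the near-minimizers.* We use an averaging device. Let $\pi$ be random weights on the pairs of $\omega$ in a bounded set $D$, with row and column sums at most one. Put $\hat\pi=\mathbb E[\pi\mid\omega]$ and
$$\bar\pi(\omega;x,y)=\frac1{|D|}\int_{\mathbb R^d}\hat\pi(\tau_z\omega;\,x+z,\,y+z)\,dz,$$
where $\tau_z$ denotes translation. Then $\bar\pi$ is a factor sub-coupling, and
$$\langle\bar\pi,f\rangle=\frac1{|D|}\,\mathbb E\sum_{x,y}\pi(x,y)f(x,y)$$
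for every nonnegative factor $f$.

By (10) and the hypothesis, $\pi_n$ has expected total cost at most $n(\mathsf C^*I+o_n(1))$. Restrict $\pi_n$ to the pairs of Poisson points in $Q_k$. Apply $J_k$ and the averaging device, and call the result $\bar\pi^k$.

These restrictions lose only $n(o_m(1)+o_n(1))$ of expected mass. Indeed, that is the order of the number of sample points outside the Poisson parts. An edge between different cubes either starts within $\sqrt L$ of a boundary or costs at least $L^{p/2}/C$, so these edges have expected mass $o(n)$.

Define
$$\bar\pi=\frac{\sum_kg_kv_k\bar\pi^k}{\sum_kg_kv_k}.$$
The numbers $g_k$ are bounded above and away from zero. Hence $\bar\pi$ has mass at least $1-o_m(1)-o_n(1)$. By (9), its cost is at most $\mathsf C^*+o_m(1)+o_n(1)$.

Write $\pi_n(\mathcal M)$ for the total weight that $\pi_n$ gives to $\mathcal M$. We have $n^{-1}\mathbb E\,\pi_n(\mathcal M)=\sum_kv_k\langle\bar\pi^k,T^*\rangle$. Statement (S) therefore gives
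$$\lim_{m\to\infty}\limsup_{n\to\infty}\ \mathbb E\Big[1-\frac{\pi_n(\mathcal M)}n\Big]=0 .$$
The same conclusion holds for $T_n$. Since $\mathcal M$ is a partial matching,
$$n-\pi_n(T_n)\le[n-\pi_n(\mathcal M)]+[n-T_n(\mathcal M)].$$
This proves the first statement of the theorem.

Finally, suppose (H) holds with $\rho\equiv1$, so that $I=1$. Couple the samples with $\omega\cap Q$ so that they differ in $O(\sqrt n)$ points in expectation. Apply the averaging device to the restriction of $T_n$ to the common points. The resulting mass tends to one, and by (10) the cost is at most $\mathsf C^*+o(1)$. Statement (S) gives the second claim. ∎

#### A.2.8 Proof of Corollary 1

Write $c_{ij}$ for the rescaled costs of Appendix A.2.7. By (10), $\mathbb EF_n=O(n)$.

*Case 1.* For every $\delta\in(0,1)$, the rescaled perturbed cost differs from $c_{ij}$ by at most
$$\delta c_{ij}+C_\delta L^p(|h_i|^p+|h'_j|^p),$$
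up to terms that depend only on $i$ or only on $j$. Under (H), this is an elementary inequality for $|\cdot|^p$. Under (Q), write $Z'_j=\nabla\psi(\tilde Z_j)$. Up to such terms, the change in the unscaled cost is
$$-2h_i\cdot(\nabla\psi(\tilde Z_j)-\nabla\psi(Z_i))-2h'_j\cdot(Z_i-\tilde Z_j)-2h_i\cdot h'_j,$$
and Young's inequality applies.

The perturbed optimizer thus has expected total cost at most $\frac{1+\delta}{1-\delta}\mathbb EF_n+o(n)$. Since $\delta$ is arbitrary, Theorem 2 applies.

*Case 2.* The inequality $-t\log t\le tu+e^{-u}$ gives
$$-\sum_{i,j}\pi_{ij}\log\pi_{ij}\le\sum_{i,j}\pi_{ij}c_{ij}+\sum_{i,j}e^{-c_{ij}} .$$
By (8), the last sum has expectation $O(n)$. Comparing $\pi_n$ with $T_n$, whose entropy is zero, yields
$$(1-\lambda_nL^p)\,\mathbb E\sum_{i,j}(\pi_n)_{ij}c_{ij}\le\mathbb EF_n+C\lambda_nL^pn .$$
Since $\lambda_nL^p\to0$, Theorem 2 applies again. ∎
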